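# Efficient Randomized Experiments Using Foundation Models That Have Seen the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions from foundation models can reduce the variance of a randomized experiment, and inference stays valid however biased the predictions are. This guarantee requires the models to be independent of the experimental data. Independence fails if the data entered the training corpus or guided the choice of prompt, and a model that cannot be retrained cannot be cross-fitted. We determine how much efficiency survives. The model may depend on the data in any way, provided that its predictions on random personas move by at most $\kappa$ in a Huber-type distance. We introduce an estimator that distills the model through simulated experiments of limited size, and show that it behaves as if the model had never seen the data. We then characterize the minimax loss of power over all valid procedures, for every convex class of outcome regressions, up to logarithmic factors and an $n^{-1/2}$ term. In particular, for polynomial rates of contamination, full efficiency is attainable if and only if the fat-shattering dimension of the class is $o(n+1/\kappa)$ at every scale. In this sense, a contaminated model is worth $1/\kappa$ additional training participants, however often it is queried.

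## 1 Introduction

Participants in randomized experiments are expensive, while predictions of their responses are cheap. De Bartolomeis et al. [1] showed how to use such predictions safely. Their H-AIPW estimator combines several foundation models with a standard covariate adjustment. It is asymptotically normal and at least as precise as the standard estimator, with no assumption on the accuracy of the models.

The guarantee does assume that the models are independent of the experiment. This can be arranged by freezing the models and prompts before data collection. It is in doubt when a public study is reanalyzed, when a provider updates a model, or when prompts are revised after the outcomes are known. Very little dependence is enough to do harm: changing each participant's prediction by order $n^{-1/2}$ can move the estimate by a full standard error. The authors of [1] address contamination by including one study released after the model's training cutoff, but their theory does not cover it.

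What, then, is a foundation model worth once it has seen the experiment? We answer this question without modeling how the data entered the model. We only bound the resulting change in its predictions by a number $\kappa$. For example, a root mean squared change of $\delta$ gives $\kappa\le\delta^2$, and arbitrary changes on a fraction $\eta$ of all personas give $\kappa\le\eta/\sqrt n$. There are three results.

1. Without structure on the predictions, any $\kappa>0$ can remove the entire gain over the difference in means, for every valid procedure (Proposition 1).
2. **D**istilled **AIPW** (D-AIPW) removes the contamination. It needs only black-box queries, allows arbitrarily biased models, and can be used inside H-AIPW (Theorem 1).
3. For a convex class $\mathcal F$ of outcome regressions, the unavoidable loss of power is governed by
$$
r_n=\sup\Big\{\varepsilon^2:\ \operatorname{fat}_\varepsilon(\mathcal F)\ \ge\ n\varepsilon^2+\frac{\varepsilon^4}{\kappa}\Big\}. \tag{1}
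$$
The first term is the contribution of the experiment and the second is that of the model. D-AIPW attains this rate, up to a logarithm and the $n^{-1/2}$ term, when the second term dominates (Theorem 2).

## 2 Related work

Our estimator belongs to the class of augmented inverse probability weighting (AIPW) estimators [2]. Dependence between the outcome model and the data is usually handled by cross-fitting [3], by a Donsker condition on the model, or by leave-one-out stability of its training algorithm [4]. None of these applies to a frozen model that memorizes individual records.

**Integrating foundation models.** Prediction-powered inference [5], H-AIPW [1] and later work on experiments [6] use predictions that do not depend on the realized treatments and outcomes. Mani et al. [7] compute the finite-sample cost of estimating the weight of such predictions. The cost studied here can persist to first order in large samples.

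**Contamination.** Ludwig et al. [8] identify training leakage as a threat to research that uses language models. Lowe et al. [9] raise the same concern for randomized trials, and Nejatbakhsh et al. [10] exhibit severe undercoverage with contaminated covariates. Wei et al. [11] correct benchmark scores by intervening on the training data. We know of no earlier efficiency bound for a model with unrestricted access to the individual records.

**Limiting information.** Our method combines distillation [12] with bagging [13]. Controlling bias through the information a procedure receives comes from adaptive data analysis [14, 15], and averaging over label noise is related to randomized smoothing [16]. A direct indistinguishability argument tolerates memorization of a fraction $\eta$ only if the simulated experiment has size $o(1/\eta)$. We reach order $\sqrt n/\eta$ and show that this is the limit. Our lower bound uses a random regression function, as in Robins and Ritov [17], and adds a data-dependent deformation of the model.

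## 3 Background on randomized experiments

We observe an i.i.d. sample $\mathcal D=(X_i,A_i,Y_i)_{i=1}^n$ from a law $P$, with $Y=Y(A)$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1.**

- (i) $A$ is independent of $(X,Y(0),Y(1))$, and $P(A=1)=1/2$.
- (ii) $Y\in[0,1]$ and $\mathbb E\operatorname{Var}(Y\mid X,A)\ge v_0$, for a fixed $v_0\in(0,1/10]$.
- (iii) We know a distribution $\nu$ of personas, such as a census distribution, with $P_X\le K\nu$.

Write $W=2A-1$, $m(x)=\mathbb E[Y\mid X=x]$, and $\|\cdot\|$ for the norm of $L^2(\nu)$. AIPW depends on an outcome model only through the average of its predictions for the two arms. We therefore take a model to be a measurable function $f$ of $x$ with values in $[0,1]$, and set
$$
\psi_i(f)=2W_i\big(Y_i-f(X_i)\big),\qquad \hat\theta(f)=\frac1n\sum_{i=1}^n\psi_i(f).
$$
Let $\hat s(f)$ be the empirical standard deviation of the $\psi_i(f)$. For fixed $f$, these variables have mean $\theta$ and variance
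$$
V(f)=V(m)+4\,\mathbb E\big(f(X)-m(X)\big)^2\in[4v_0,4].
$$

We study lower confidence bounds $\underline\theta$. Two-sided intervals follow by treating each endpoint. Fix $\alpha\in(0,1/2)$ and $\tau>0$, and let $z=\Phi^{-1}(1-\alpha)$. The *coverage* of $\underline\theta$ is $\mathbb P(\underline\theta\le\theta)$, and its *power* is $\mathbb P(\underline\theta>\theta-\tau/\sqrt n)$. For fixed $f$, the usual bound $\hat\theta(f)-z\hat s(f)/\sqrt n$ has limiting power $\Phi(\tau/\sqrt{V(f)}-z)$.

Constants $c,C>0$ depend only on $K,v_0,\alpha,\tau$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### 3.1 Contaminated models

For a function $u$ of the covariates, let
$$
\rho(u)=\int\min\Big\{u^2,\ \frac{|u|}{\sqrt n}\Big\}\,d\nu .
$$

**Definition 1.** A random model $f$ is *$\kappa$-contaminated* if there is a model $f_0$, independent of $\mathcal D$, such that $\rho(f-f_0)\le\kappa$ almost surely.

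One may think of $f_0$ as the model that would have been obtained without the experiment. It is not observed. By conditioning, we treat it as fixed. The observed model $f$ may depend on every covariate, treatment and outcome, and may be chosen adversarially. The definition covers two basic cases and their combinations:

- *diffuse changes*, with $\|f-f_0\|^2\le\kappa$;
- *memorization*, with $\nu(f\ne f_0)\le\sqrt n\,\kappa$, where the affected set is unknown and may contain all participants.

We first show that no diagnostic can protect an arbitrary model against contamination.

**Proposition 1 (No gain without structure).** Let $(F,Y)$ be any pair of $[0,1]$-valued random variables with $\operatorname{Var}(Y)>v_0$. Let $P_X=\nu$ be uniform on at least $\max\{n^3,\sqrt n/\kappa\}$ personas. Suppose that $\underline\theta$ has coverage at least $1-\alpha$ for all laws satisfying Assumption 1 and all $\kappa$-contaminated models.

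Draw a clean model whose values $f(x)$ are independent copies of $F$. Generate outcomes in both arms from the law of $Y$ given $F=f(X)$. Then the average power of $\underline\theta$ is at most
$$
\Phi\Big(\tau/\sqrt{4\operatorname{Var}(Y)}-z\Big)+o(1).
$$

The proof is in Appendix A.1. The bound is the power of the difference in means, and it holds however well $F$ predicts $Y$. Any gain must therefore come from patterns that the model shares across personas. The next section shows how to extract these patterns and how complex they may be.

## 4 Methodology

We first define the estimator and show that it removes the contamination. We then compare it with all other valid procedures.

### 4.1 Distilled Augmented Inverse Probability Weighting

A *simulated experiment* $T=(\tilde X_j,\tilde Y_j)_{j=1}^M$ consists of i.i.d. pairs with $\tilde X_j\sim\nu$ and
$$
\tilde Y_j=\begin{cases}3/2&\text{with probability }(1+2f(\tilde X_j))/4,\\-1/2&\text{otherwise.}\end{cases}
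$$
Thus $\mathbb E[\tilde Y_j\mid\tilde X_j]=f(\tilde X_j)$. Denote the law of $T$ by $Q_f$.

A *student* maps $T$ to a function $g_T$ with values in $[0,1]$. We call it *stable* if
$$
\|g_T-g_{T'}\|^2\le 4r/M \tag{2}
$$
whenever $T$ and $T'$ have the same personas and differ in $r$ labels. This condition concerns the student, which the analyst chooses. It holds for least squares over any convex class of $[0,1]$-valued functions, in the form given in Lemma 1 of Appendix A.2.

> **Algorithm 1: Distilled AIPW**
>
> **Input:** data $\mathcal D$, model $f$, persona distribution $\nu$, a stable student, a size $M$.
>
> 1. Draw independent simulated experiments of size $M$ from $Q_f$.
> 2. Fit a separate student to each.
> 3. Average the students to obtain $\bar g_f=\mathbb E_{T\sim Q_f}[g_T]$.
> 4. **Return** $\hat\theta(\bar g_f)$ and $\hat s(\bar g_f)$, or pass $\bar g_f$ to H-AIPW as one of its models.

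We analyze the exact average. Using $R$ students instead adds to $\sqrt n\,\hat\theta$ a centered error of variance at most $4n/R$.

**Validity under contamination.** Define the random seminorm
$$
\|u\|_{\mathcal D}=\Big|\frac1{\sqrt n}\sum_{i=1}^nW_iu(X_i)\Big|+\Big(\frac1n\sum_{i=1}^nu(X_i)^2\Big)^{1/2}.
$$
It controls both outputs of the algorithm, since
$$
\sqrt n\,|\hat\theta(g)-\hat\theta(g')|+|\hat s(g)-\hat s(g')|\le2\|g-g'\|_{\mathcal D}. \tag{3}
$$

**Theorem 1 (Decontamination).** Fix any model $f_0$ and any stable student. Let $M\ge3n$, $M\kappa\le1$ and $4\le q\le\log n$. Put
$$
\Lambda=\frac{\log M}{\log(M/n)},\qquad \varepsilon_q=\big(\mathbb E_{T\sim Q_{f_0}}\|g_T-f_0\|^q\big)^{1/q}\le1 .
$$
There is a random variable $B=B(\mathcal D)$ such that
$$
\sup_{f:\ \rho(f-f_0)\le\kappa}\|\bar g_f-\bar g_{f_0}\|_{\mathcal D}\le B,
\qquad
\|B\|_q\le\beta:=C\Big(\varepsilon_q\sqrt{qM\kappa}+\Lambda M\kappa+\frac{\log n}{\sqrt n}\Big).
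$$

The proof is in Appendix A.3. The supremum is taken after the data are drawn, so it covers every mechanism of contamination. The factor $\Lambda$ is at most $1+\log n$, and it is bounded when $M\ge n^{1+\gamma}$ for a fixed $\gamma>0$.

**Corollary 1 (Inference).** Work in the setting of Theorem 1.

(i) Every $\kappa$-contaminated model satisfies
$$
\sup_x\Big|\mathbb P\Big(\sqrt n\big(\hat\theta(\bar g_f)-\theta\big)-z\hat s(\bar g_f)\le x\Big)-\Phi\Big(z+\frac{x}{\sqrt{V(\bar g_{f_0})}}\Big)\Big|\le C\beta^{q/(q+1)} .
$$

(ii) Let $\Lambda M\kappa\to0$. Run H-AIPW on the distilled versions of a fixed number of $\kappa$-contaminated models, and again on the distilled versions of their clean counterparts. Suppose that, in the clean run, the component estimators are $\sqrt n$-consistent and the empirical covariance matrix and its inverse are $O_{\mathbb P}(1)$. Then the endpoints of the two intervals differ by $o_{\mathbb P}(n^{-1/2})$.

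Neither part requires the model or the student to be accurate. The conditions in (ii) hold whenever Theorem 1 of [1] applies to the clean run. Its conclusions, including safety relative to standard AIPW, then carry over to the contaminated models.

**Inference-time compute.** Theorem 1 separates two uses of queries. Averaging more students never increases the bound. Giving more simulated participants to one student improves its fit, but lets more contamination through. We show next that this tradeoff is a property of the problem.

### 4.2 The price of contamination

A class $\mathcal F$ *$\varepsilon$-shatters* a finite set if there are levels $s_x$ such that, for every choice of signs $u_x$, some $f\in\mathcal F$ has $u_x(f(x)-s_x)\ge\varepsilon$ throughout the set. Let $\operatorname{fat}_\varepsilon(\mathcal F)$ be the supremum of the sizes of such sets.

To isolate the effect of contamination, suppose that the clean model is perfect. An *instance* consists of a law satisfying Assumption 1 with $P_X=\nu$ and $m\in\mathcal F$, together with a model satisfying $\rho(f-m)\le\kappa$ almost surely. A confidence bound is *valid* if its coverage is at least $1-\alpha$ on every instance. It may be randomized, may know $\nu$, $\mathcal F$ and $\kappa$, and may inspect the entire function $f$. Define
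$$
\mathcal R_n(\mathcal F,\kappa)=\sup_\nu\ \inf_{\underline\theta\text{ valid}}\ \sup_{\text{instances}}
\Big[\Phi\Big(\frac{\tau}{\sqrt{V(m)}}-z\Big)-\mathbb P\Big(\underline\theta>\theta-\frac{\tau}{\sqrt n}\Big)\Big]_+ .
$$
This is the power that must be given up relative to AIPW with the clean model.

**Theorem 2 (Minimax loss of power).** Let $\mathcal F$ be a convex class of functions with values in $[1/4,3/4]$. Let $\kappa\in(0,1]$, and define $r_n$ by (1), with $\sup\emptyset=0$. For all $n\ge2$,
$$
c\,r_n-\frac C{\sqrt n}\ \le\ \mathcal R_n(\mathcal F,\kappa)\ \le\ C\log^2 n\,\Big(r_n+\frac1{\sqrt n}\Big).
$$
The lower bound holds even if only diffuse changes are allowed and power is evaluated only at the clean model $f=m$. The upper bound does not require convexity.

The proof is in Appendices A.4 and A.5. With $\varepsilon^2=2r_n+n^{-1/2}$, the upper bound is attained by D-AIPW with $M=\lfloor\varepsilon^2/\kappa\rfloor$ whenever this number is at least $3n$. Otherwise it is attained by ignoring the model. For first-order efficiency, the logarithms disappear.

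**Corollary 2 (Efficiency threshold).** Let $\mathcal F_n$ be classes as in Theorem 2. Suppose that either $1/\kappa_n=O(n)$ or $1/\kappa_n\ge n^{1+\gamma}$ for some $\gamma>0$. Then
$$
\mathcal R_n(\mathcal F_n,\kappa_n)\to0
\quad\Longleftrightarrow\quad
\operatorname{fat}_\varepsilon(\mathcal F_n)=o\Big(n+\frac1{\kappa_n}\Big)\ \text{ for every }\varepsilon>0 .
$$
The same criterion holds if contamination is restricted to diffuse changes alone, or to memorization alone.

The proof is in Appendix A.6. For learning the adjustment, a model that has drifted by $\delta$ is thus worth $1/\delta^2$ participants. A model that has memorized a fraction $\eta$ of the personas is worth $\sqrt n/\eta$. Either figure exceeds $n$ exactly when the contamination is below $n^{-1/2}$, the order of the experiment's standard error.

## 5 Examples

Solving (1) gives the following rates. With a model known to be clean, the loss is $O(\sqrt{\log n/n})$ in every row.

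| Outcome regression | $\operatorname{fat}_\varepsilon$ for small $\varepsilon$ | Order of $r_n$ |
|---|---|---|
| Constant on each of $H$ strata | $H$ | $\min\{1,\ H/n,\ \sqrt{\kappa H}\}$ |
| Hölder smoothness $s$ on $[0,1]^d$ | $\asymp\varepsilon^{-d/s}$ | $\min\{n^{-2s/(2s+d)},\ \kappa^{2s/(4s+d)}\}$ |
| Unrestricted, infinitely many personas | $\infty$ | $1$ |

Take the first row with $n\ll H\ll1/\kappa$, where the model may memorize the participants. The experiment alone cannot learn the adjustment, and querying the model at the participants is invalid. At polynomial rates, D-AIPW is both asymptotically valid and fully efficient.

For a sense of scale, let $n=100$ and let personas have ten independent attributes with five equally likely levels each. Suppose that the model is altered arbitrarily on every persona that differs from a participant in at most one attribute. Then $\eta\le4100/5^{10}$, and we may take $1/\kappa\approx24{,}000$.

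## 6 Conclusion

A foundation model can improve the precision of an experiment that it has already seen. Distillation through simulated experiments of limited size restores valid inference. Up to the factors in Theorem 2, no procedure improves on the better of distilling the model and ignoring it.

The main limitation is that $\kappa$ must be supplied as a sensitivity parameter, since the construction in Proposition 1 shows that contamination can be undetectable. We also assume equal allocation and a known persona distribution. The lower bound uses convexity and a least favorable $\nu$, and we have not optimized the constants or evaluated the method empirically. A characterization for each fixed $\nu$ remains open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We construct a second, contaminated world. Let $f_0$ have independent values distributed as $F$. Draw each outcome independently of $X$ and $f_0$, from the law of $Y$ reweighted by
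$$
1-tW(y-\mathbb EY)/\sqrt n,\qquad t=\frac{\tau}{2\operatorname{Var}Y}.
$$
For large $n$ this law satisfies Assumption 1, and $\theta=-\tau/\sqrt n$.

Obtain $f$ from $f_0$ by redrawing $f(X_i)$ from the law of $F$ given $Y=Y_i$. At most $n$ personas change, so $\rho(f-f_0)\le\kappa$. Hence the event $\{\underline\theta>-\tau/\sqrt n\}$ has probability at most $\alpha$ in this world.

The $X_i$ are distinct with probability at least $1-1/n$. Given distinct $X_i$, the likelihood ratio of $(\mathcal D,f)$ with respect to the clean world is
$$
\prod_i\big(1-tW_i(Y_i-\mathbb EY)/\sqrt n\big).
$$
In the clean world, where $\theta=0$, its logarithm converges in law to $N(-I/2,I)$ with $I=\tau^2/(4\operatorname{Var}Y)$. The Neyman–Pearson lemma gives the claim. ∎

### A.2 Stable students

Part (b) below is Q-aggregation [18] with a known design distribution. We include its short analysis.

**Lemma 1.**

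(a) A minimizer of $\|g\|^2-\frac2M\sum_j\tilde Y_jg(\tilde X_j)$ over a convex class of $[0,1]$-valued functions is stable.

(b) Let $g_1,\dots,g_J$ take values in $[0,1]$, and write $g_w=\sum_lw_lg_l$ for $w$ in the simplex. Let $\hat w$ minimize
$$
\tfrac12\|g_w\|^2+\tfrac12\sum_lw_l\|g_l\|^2-\frac2M\sum_j\tilde Y_jg_w(\tilde X_j).
$$
Then $g_{\hat w}$ is stable. Moreover, suppose that the pairs are i.i.d. with $\tilde X\sim\nu$, $|\tilde Y|\le3/2$ and $\mathbb E[\tilde Y\mid\tilde X]=f_0(\tilde X)$. If $\min_l\|g_l-f_0\|\le a$, then for $q\ge2$,
$$
\big(\mathbb E\|g_{\hat w}-f_0\|^q\big)^{2/q}\le C\Big(a^2+\frac{\log J+q}{M}\Big).
$$

*Proof.* Both objectives equal $\frac12\|g\|^2$ plus a convex function. Let $g,g'$ be the minimizers for $T,T'$. Under either objective, the other minimizer is worse by at least $\frac12\|g-g'\|^2$. Adding the two inequalities gives
$$
\|g-g'\|^2\le\frac2M\sum_j(\tilde Y_j-\tilde Y_j')(g-g')(\tilde X_j)\le\frac{4r}M .
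$$

For the risk bound, let $\zeta(g)=\frac1M\sum_j\tilde Y_jg(\tilde X_j)-\int f_0g\,d\nu$. Up to a constant, the objective in (b) equals
$$
\tfrac12\|g_w-f_0\|^2+\tfrac12\sum_lw_l\|g_l-f_0\|^2-2\zeta(g_w).
$$
Compare $\hat w$ with the dictionary element $g_*$ closest to $f_0$, and use $\|g_l-f_0\|^2\ge\frac12\|g_l-g_*\|^2-a^2$. This yields
$$
\tfrac12\|g_{\hat w}-f_0\|^2\le\tfrac32a^2+\max_l\Big\{2\zeta(g_l-g_*)-\tfrac14\|g_l-g_*\|^2\Big\}.
$$
By Bernstein's inequality, each term in braces exceeds $Cx/M$ with probability at most $e^{-x}$. A union bound and integration of the tail complete the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Fix $\mathcal D$ and any $f$ with $\rho(f-f_0)\le\kappa$. Let $f_1$ equal $f$ where $|f-f_0|\le n^{-1/2}$, and $f_0$ elsewhere. Then
$$
\|f_1-f_0\|^2\le\kappa,\qquad\int|f-f_1|\,d\nu\le\sqrt n\,\kappa .
$$
Write $\mathbb E_0$ for expectation over $T\sim Q_{f_0}$ with $\mathcal D$ held fixed, and let $\ell=dQ_{f_1}/dQ_{f_0}$. Label probabilities lie in $[1/4,3/4]$, so $\mathbb E_0\ell^2\le(1+4\kappa/3)^M$. Since $M\kappa\le1$,
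$$
\mathbb E_0\ell^2\le4,\qquad\mathbb E_0(\ell-1)^2\le3M\kappa. \tag{4}
$$

**Small changes.** We have $\bar g_{f_1}-\bar g_{f_0}=\mathbb E_0[(\ell-1)(g_T-f_0)]$. By (4) and Cauchy–Schwarz,
$$
\|\bar g_{f_1}-\bar g_{f_0}\|_{\mathcal D}\le\sqrt{3M\kappa}\,B_1,\qquad B_1:=\big(\mathbb E_0\|g_T-f_0\|_{\mathcal D}^2\big)^{1/2}.
$$
The variable $B_1$ does not depend on $f$.

For fixed $u$ with $|u|\le1$, apply Bernstein's inequality to $\sum_iW_iu(X_i)$ and to $\sum_iu(X_i)^2$. It bounds the $L^q$ norm of $\|u\|_{\mathcal D}$ by $C(\sqrt q\,\|u\|+q/\sqrt n)$. Jensen's inequality and Fubini's theorem then give
$$
\|B_1\|_q\le C\big(\sqrt q\,\varepsilon_q+q/\sqrt n\big). \tag{5}
$$

**A local Lipschitz bound.** Let $T'$ differ from $T$ in exactly $r\ge1$ labels, and put $u=g_{T'}-g_T$. Consider the three sums
$$
\sum_iW_iu(X_i),\qquad-\sum_iW_iu(X_i),\qquad\sum_iu(X_i)^2 .
$$
Let $G(T)$ be the largest value of any of these sums divided by $r$, over all such $T'$. We bound $G(T)$ for fixed $T$ and random $\mathcal D$.

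Put $\lambda=\log(M/n)\ge1$. Since $|u|\le1$, both $\cosh(\lambda u)$ and $e^{\lambda u^2}$ are at most $1+e^\lambda u^2$. By (2), $\mathbb Eu(X)^2\le4Kr/M$. Hence each of the three sums $\Sigma$ satisfies
$$
\mathbb Ee^{\lambda\Sigma}\le\exp\big(ne^\lambda\cdot4Kr/M\big)=e^{4Kr}.
$$
There are at most $M^r$ choices of $T'$ at distance $r$. For $x\ge0$, Markov's inequality and a union bound give
$$
\mathbb P\big(\lambda G(T)>\log M+4K+1+x\big)\le3\sum_{r\ge1}e^{-r(1+x)}\le2e^{-x}.
$$
Since $q\le\log M$, it follows that $\|G(T)\|_q\le C\Lambda$ for every $T$.

Define $B_2=(\mathbb E_0G(T)^4)^{1/4}$, which also does not depend on $f$. Since $q\ge4$, Jensen's inequality gives
$$
\|B_2\|_q\le C\Lambda. \tag{6}
$$

**Large changes.** Hold $\mathcal D$ fixed again. Couple $T\sim Q_{f_1}$ and $T'\sim Q_f$ using the same personas and maximally coupled labels. The number $r$ of differing labels is binomial with mean at most $\sqrt nM\kappa$. Thus $(\mathbb Er^2)^{1/2}\le\sqrt nM\kappa+1$.

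By the definition of $G$,
$$
\|g_{T'}-g_T\|_{\mathcal D}\le\frac{rG(T)+\sqrt{rG(T)}}{\sqrt n}\le\frac{2rG(T)+1}{\sqrt n}.
$$
Under the coupling, (4) gives $\mathbb EG(T)^2=\mathbb E_0[\ell\,G(T)^2]\le2B_2^2$. Taking expectations and applying Cauchy–Schwarz,
$$
\|\bar g_f-\bar g_{f_1}\|_{\mathcal D}\le3\big(M\kappa+n^{-1/2}\big)B_2+n^{-1/2}.
$$
We may therefore take
$$
B=\sqrt{3M\kappa}\,B_1+3\big(M\kappa+n^{-1/2}\big)B_2+n^{-1/2}.
$$
Theorem 1 follows from (5), (6) and $\Lambda\le1+\log n$. ∎

**Proof of Corollary 1.** For (i), we may assume $\beta\le1$. With the fixed function $\bar g_{f_0}$ in place of $\bar g_f$, the approximation holds with error $C\sqrt{\log n/n}$. This follows from the Berry–Esseen theorem, together with Hoeffding's inequality for $\hat s$. Markov's inequality gives
$$
\mathbb P\big(B>\beta^{q/(q+1)}\big)\le\beta^{q/(q+1)}.
$$
Now use (3) and the Lipschitz continuity of $\Phi$.

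For (ii), take $q=4$. By (3), the component estimates in the two runs differ by $o_{\mathbb P}(n^{-1/2})$. By Cauchy–Schwarz, the empirical covariance matrices differ by $o_{\mathbb P}(1)$. So do the H-AIPW weights $\hat\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1)$, which are $O_{\mathbb P}(1)$, and the variance estimates. The claim follows because the weights sum to one and every component is within $O_{\mathbb P}(n^{-1/2})$ of $\theta$. ∎

### A.4 Proof of Theorem 2: upper bound

Both bounds in the theorem are trivial for bounded $n$, so we take $n$ large.

**From normal approximation to exact coverage.** Suppose that a pair $(\hat\theta,\hat s)$ satisfies, on every instance,
$$
\sup_x\Big|\mathbb P\big(\sqrt n(\hat\theta-\theta)-z\hat s\le x\big)-\Phi\big(z+x/\sqrt{V(m)}\big)\Big|\le\delta. \tag{7}
$$
Set $\underline\theta=\hat\theta-(z\hat s+C_1\delta)/\sqrt n$ if $C_1\delta\le1$, and $\underline\theta=-1$ otherwise. For a large enough constant $C_1$, taking $x=C_1\delta$ shows that this bound is valid. Taking $x=C_1\delta-\tau$ shows that its loss of power is at most $C\delta$. It therefore suffices to establish (7).

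Take a dictionary of size $J$ that approximates every member of $\mathcal F$ within $a$, and let $H\ge1+\log J$.

**Using the model.** Apply D-AIPW with the student of Lemma 1(b) and $f_0=m$. By Jensen's inequality, $0\le V(\bar g_m)-V(m)\le4\varepsilon_q^2$. Corollary 1 gives (7) with
$$
\delta=C\big(\beta^{q/(q+1)}+\varepsilon_q^2\big),\qquad\varepsilon_q^2\le C\Big(a^2+\frac{H+q}M\Big). \tag{8}
$$

**Using only the experiment.** Let $n_1=\lfloor n/2\rfloor$. Let $h_i$ be the same student fitted to the first $\min\{i-1,n_1\}$ real pairs $(X_j,Y_j)$, with $h_1=1/2$. Set $\hat\theta=n^{-1}\sum_i\psi_i(h_i)$, and compute $\hat s$ from the last $n-n_1$ terms. By Lemma 1,
$$
\mathbb E|V(h_i)-V(m)|\le C\big(a^2+\min\{1,H/i\}\big).
$$

Put $U=n^{-1/2}\sum_{i\le n_1}(\psi_i(h_i)-\theta)$ and condition on the first $n_1$ participants. By Berry–Esseen and Hoeffding, the conditional probability in (7) is within $C\sqrt{\log n/n}$ of
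$$
\Phi\Bigg(\frac{x+z\sqrt{V(h_n)}-U}{\sqrt{(1-n_1/n)V(h_n)}}\Bigg).
$$
Replacing $V(h_n)$ by $V(m)$ costs at most $C|V(h_n)-V(m)|$, uniformly in $x-U$. What remains is a function of $U$ with three bounded derivatives.

The increments of $U$ are martingale differences of size $O(n^{-1/2})$, with conditional variances $V(h_i)/n$. Replace them one at a time, starting from the last, by independent $N(0,V(m)/n)$ variables. By Taylor's theorem, this costs at most
$$
\frac Cn\sum_i\mathbb E|V(h_i)-V(m)|+\frac C{\sqrt n}.
$$
Hence (7) holds with
$$
\delta=C\Big(a^2+\frac Hn\log\Big(e+\frac nH\Big)+\sqrt{\frac{\log n}n}\Big). \tag{9}
$$

**Choosing the dictionary.** We use Theorem 1 of Mendelson and Vershynin [19]. It states that, for every probability measure $\nu$ and $0<t<1$, a class of functions bounded by one has a $t$-net in $L^2(\nu)$ of size at most $(2/t)^{C\operatorname{fat}_{ct}}$, with absolute constants $c,C$.

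Let $\varepsilon^2=2r_n+n^{-1/2}$. Then $\operatorname{fat}_\varepsilon(\mathcal F)<n\varepsilon^2+\varepsilon^4/\kappa$, so we may take
$$
a=C\varepsilon,\qquad H=C\big(n\varepsilon^2+\varepsilon^4/\kappa\big)\log n .
$$

If $\varepsilon^2/\kappa<3n$, then $H\le Cn\varepsilon^2\log n$, and (9) gives $\delta\le C\varepsilon^2\log^2n$.

Otherwise take $M=\lfloor\varepsilon^2/\kappa\rfloor\ge3n$ and $q=\log n$. Then $M\kappa\le\varepsilon^2\le1$ and $\varepsilon_q^2\le C\varepsilon^2\log n$, so $\beta\le C\varepsilon^2\log n$. Since $\beta\ge n^{-1/2}$, we have $\beta^{q/(q+1)}\le2\beta$. Thus (8) gives $\delta\le C\varepsilon^2\log n$. ∎

### A.5 Proof of Theorem 2: lower bound

Suppose that $\mathcal F$ $\varepsilon$-shatters $H\ge n\varepsilon^2+\varepsilon^4/\kappa$ points, with levels $s_x$. It suffices to prove $\mathcal R_n\ge c\varepsilon^2-C/\sqrt n$. Let $\nu$ be uniform on these points.

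The convex hull of the shattering functions, restricted to these points, contains the cube $\prod_x[s_x-\varepsilon,s_x+\varepsilon]$. Indeed, its support function dominates that of the cube. Fix a measurable choice of $f^u\in\mathcal F$ with $f^u(x)=s_x+\varepsilon u_x$, for each $u\in[-1,1]^H$.

For $\mu\in[1/4,3/4]$, define a law on $\{0,\frac12,1\}$ by
$$
p_\mu(1)=2\mu^2-\mu+\tfrac14,\qquad p_\mu(\tfrac12)=4\mu(1-\mu)-\tfrac12,\qquad p_\mu(0)=p_{1-\mu}(1).
$$
It has mean $\mu$ and variance $1/8$, and all three probabilities are at least $1/8$. Its score $\sigma_\mu=\partial_\mu\log p_\mu$ is bounded and satisfies $\mathbb E[\sigma_\mu(Y)(Y-\mu)]=1$.

**The clean world.** Draw $u$ uniformly from $[-1,1]^H$. Let $Y\sim p_{f^u(X)}$ in both arms, and give the analyst $f=f^u$. Here $\theta=0$, $f=m$ and $V(m)=1/2$.

**The contaminated world.** Draw $u^0$ uniformly, put $f_0=f^{u^0}$, and let $t=4\tau$. Given $(X,W)$, draw $Y$ with probabilities
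$$
p_{f_0(X)}(y)\big(1-tW(y-f_0(X))/\sqrt n\big).
$$
Here $m=f_0$ and $\theta=-\tau/\sqrt n$. Assumption 1 holds for large $n$.

We now deform the model so that it explains away part of the treatment effect. Define
$$
N=\min\{n,H\}\ge n\varepsilon^2,\qquad S_x=\sum_{i:X_i=x}W_i,\qquad e_x=\frac{\operatorname{sign}(S_x)}{\sqrt N},
$$
with $\operatorname{sign}(0)=0$. At most $N$ of the $S_x$ are nonzero, so $\sum_xe_x^2\le1$. For a small constant $\lambda\in(0,1]$, let $u_x$ solve
$$
u_x^0=u_x+\tfrac12\lambda\varepsilon e_x(1-u_x^2). \tag{10}
$$
The right side is an increasing bijection of $[-1,1]$, with derivative $1-\lambda\varepsilon e_xu_x$. Give the analyst $f=f^u$.

The differences $d_x=f_0(x)-f(x)=\frac12\lambda\varepsilon^2e_x(1-u_x^2)$ satisfy
$$
\|f-f_0\|^2\le\frac{\varepsilon^4}H\le\kappa,\qquad|d_x|\le\frac{\lambda\varepsilon}{\sqrt n}. \tag{11}
$$
For each $u^0$, this is therefore an instance with a diffuse change. A valid bound exceeds $-\tau/\sqrt n$ with probability at most $\alpha$ in this world.

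**The likelihood ratio.** All expectations below refer to the clean world. The likelihood ratio of $(\mathcal D,u)$ is $\mathcal L=e^\omega\prod_i(1+\xi_i)$, where
$$
\omega=\sum_x\log(1-\lambda\varepsilon e_xu_x),\qquad
1+\xi_i=\frac{p_{\mu_i+d_i}(Y_i)}{p_{\mu_i}(Y_i)}\Big(1-\frac{tW_i(Y_i-\mu_i-d_i)}{\sqrt n}\Big),
$$
with $\mu_i=f(X_i)$ and $d_i=d_{X_i}$. Given the covariates and treatments, the $u_x$ are independent and centered. Hence
$$
|\mathbb E\omega|+\mathbb E\omega^2\le C\lambda^2\varepsilon^2. \tag{12}
$$

Let $\mathcal G$ be generated by $u$, the covariates and the treatments. Given $\mathcal G$, the $\xi_i$ are independent and centered. By (11),
$$
\xi_i=d_i\,\sigma_{\mu_i}(Y_i)-\frac{tW_i(Y_i-\mu_i)}{\sqrt n}+O(1/n),\qquad|\xi_i|\le\frac C{\sqrt n}.
$$
Put $I=\sum_i\mathbb E[\xi_i^2\mid\mathcal G]$ and $I_0=t^2/8=\tau^2/V(m)$. Expanding the square gives
$$
I=I_0-t\lambda\varepsilon^2\,\Gamma+O\big(\lambda^2\varepsilon^2+n^{-1/2}\big),\qquad
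\Gamma=\frac1{\sqrt{nN}}\sum_x|S_x|(1-u_x^2).
$$
By (11), we also have $|I-I_0|\le C(\lambda+n^{-1/2})$ deterministically. So we may assume $I\in[I_0/2,2I_0]$.

We have $\mathbb ES_x^2=n/H$ and $\mathbb ES_x^4\le n/H+3(n/H)^2$. Hölder's inequality gives
$$
H\,\mathbb E|S_x|\ge H\frac{(\mathbb ES_x^2)^{3/2}}{(\mathbb ES_x^4)^{1/2}}\ge\frac n{\sqrt{1+3n/H}}\ge\frac{\sqrt{nN}}2 .
$$
Therefore $\mathbb E\Gamma\ge1/3$. By Cauchy–Schwarz, $\mathbb E\Gamma^2\le\sum_x\mathbb ES_x^2/n=1$. It follows that
$$
\mathbb E(I-I_0)\le-\tfrac t3\lambda\varepsilon^2+C\big(\lambda^2\varepsilon^2+n^{-1/2}\big),\qquad
\mathbb E(I-I_0)^2\le C\big(\lambda^2\varepsilon^2+n^{-1}\big). \tag{13}
$$

Given $\mathcal G$, the sum $\sum_i\log(1+\xi_i)$ has mean $-I/2+O(n^{-1/2})$ and variance $I+O(n^{-1/2})$. By Berry–Esseen, its conditional law is within $C/\sqrt n$ of $N(-I/2,I)$ in Kolmogorov distance.

**Bounding the power.** Let $k=\exp(z\sqrt{I_0}-I_0/2)$. For a standard normal variable $Z$, define
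$$
\Psi(\omega,I)=\mathbb E_Z\Big(1-ke^{\omega-I/2+\sqrt IZ}\Big)_+ .
$$
Direct integration gives
$$
k\alpha+\Psi(0,I_0)=\Phi(\sqrt{I_0}-z),\qquad
\partial_I\Psi(0,I_0)=\frac{\Phi'(\sqrt{I_0}-z)}{2\sqrt{I_0}}>0 .
$$
As a Gaussian average of a bounded function, $\Psi$ has bounded first and second derivatives on $\mathbb R\times[I_0/2,2I_0]$.

Let $\varphi=\mathbf 1\{\underline\theta>-\tau/\sqrt n\}$. Validity gives $\mathbb E[\mathcal L\varphi]\le\alpha$. The map $y\mapsto(1-ke^y)_+$ is monotone and bounded by one, so the normal approximation yields
$$
\mathbb E\varphi\le k\alpha+\mathbb E(1-k\mathcal L)_+\le k\alpha+\mathbb E\Psi(\omega,I)+\frac C{\sqrt n}.
$$
Expand $\Psi$ to second order at $(0,I_0)$ and apply (12) and (13). We obtain
$$
\mathbb E\varphi\le\Phi(\sqrt{I_0}-z)-c\lambda\varepsilon^2+C\lambda^2\varepsilon^2+\frac C{\sqrt n}. \tag{14}
$$
Take $\lambda$ to be a small enough constant. The left side is an average of powers over clean instances, so one of them loses at least $c\varepsilon^2-C/\sqrt n$. ∎

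### A.6 Proof of Corollary 2

**Sufficiency.** Fix $\varepsilon>0$. By [19], there are dictionaries with $a=C\varepsilon$ and $H=o(n+1/\kappa_n)$, uniformly in $\nu$.

If $1/\kappa_n=O(n)$, then (9) gives $\limsup\mathcal R_n\le C\varepsilon^2$.

Otherwise take $q=4$ and $M=\lceil\sqrt{(H+n)/\kappa_n}\,\rceil$. Then $M\ge n^{1+\gamma/2}$, so $\Lambda$ is bounded. Also $M\kappa_n\to0$ and $H/M\to0$. Now (8) gives the same conclusion.

Let $\varepsilon\to0$. This also covers the two restricted forms of contamination.

**Necessity.** If the condition fails, there is a fixed $\varepsilon>0$ such that $\operatorname{fat}_\varepsilon(\mathcal F_n)\ge n\varepsilon^2+\varepsilon^4/\kappa_n$ along a subsequence. Here we used that $\operatorname{fat}_\varepsilon$ is nonincreasing in $\varepsilon$. Appendix A.5 then bounds $\mathcal R_n$ away from zero, using only diffuse changes.

For memorization alone, we produce the same law of $(\mathcal D,u)$ by a different coupling of $u$ and $u^0$. Work in the contaminated world. Let $\pi_x$ be the posterior density of $u_x^0$ given $\mathcal D$, and let $n_x$ be the number of participants with $X_i=x$. The coordinates are independent under the posterior. For $s\in[0,1]$, put
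$$
\phi_s(y)=y+\tfrac s2\lambda\varepsilon e_x(1-y^2).
$$
By (10), the density of $u_x$ given $\mathcal D$ is $(\pi_x\circ\phi_1)\phi_1'$. We have
$$
\partial_s\big[(\pi_x\circ\phi_s)\phi_s'\big]=\partial_y\big[(\pi_x\circ\phi_s)\,\partial_s\phi_s\big].
$$
Integrating over $s$ and $y$ shows that the two conditional laws are within $C\lambda\varepsilon|e_x|\big(1+\int|\pi_x'|\big)$ in total variation.

Now condition on the covariates and treatments. The mean of $\int|\pi_x'|$ is the mean absolute score for $u_x^0$ based on $n_x$ independent outcomes, which is at most $C\sqrt{n_x}$. Couple $u_x$ maximally to $u_x^0$ given $\mathcal D$, independently over $x$. The number of changed coordinates is then a sum of independent indicators, with mean at most
$$
C\lambda\varepsilon\sum_x|e_x|\big(1+\sqrt{n_x}\big)\le C_2\lambda\varepsilon\sqrt n .
$$
By Chebyshev's inequality, it exceeds $2C_2\lambda\varepsilon\sqrt n$ with probability $o(1)$. On that event, give the analyst $f_0$ instead.

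Choose a fixed $\lambda\le\varepsilon^3/(2C_2)$. Since $H\ge\varepsilon^4/\kappa_n$, we then have $\nu(f\ne f_0)\le\sqrt n\,\kappa_n$ almost surely. The observed law has changed by $o(1)$ in total variation, so (14) holds with an additional $o(1)$ term. For small enough $\lambda$, the loss of power again stays bounded away from zero. ∎
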